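# Minimax Dynamic Regret of Stochastic Shortest Path against Slowly Changing Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic shortest path (SSP) problem with adversarial losses, where the learner competes over $K$ episodes with a sequence of changing policies. The natural measure of non-stationarity is the path length $P_K$ of these policies. Existing bounds use the path length of their occupancy measures, which can exceed $P_K$ by an arbitrary factor. We determine the minimax dynamic regret in terms of $P_K$. With diameter $D$, $n$ state-action pairs and expected hitting times at most $H$, it is $\tilde\Theta(\sqrt{DHK}+H\sqrt{DKP_K})$ under full information and $\tilde\Theta(\sqrt{nDHK}+(DHK)^{2/3}(nP_K)^{1/3})$ under bandit feedback. Bandit feedback therefore changes the exponent of $K$. More generally, we give the minimax rate for an arbitrary bound on the tail of the hitting time, up to logarithms and, for bandit feedback, the square root of the number of actions. The critical moment for a $\sqrt{KP_K}$ rate is the first under full information and the second under bandit feedback. The rates for bounded expected hitting time extend to unknown transitions at an additive cost of order $\sqrt K$.

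## 1 Introduction

In the SSP model, a learner moves through a Markov decision process (MDP) until it reaches a goal state. The length of an episode is random, depends on the policy, and has no fixed upper bound. When the losses change over time, a single policy is a weak benchmark. We therefore consider the *dynamic regret*

$$\text{D-Regret}_K=\mathbb E[\text{total loss of the learner}]-\sum_{k=1}^K J_k^{\pi_k},$$

where $J_k^{\pi_k}$ is the expected loss in episode $k$ of a compared policy $\pi_k$. The non-stationarity of the compared policies is their *path length*

$$\sum_{k=2}^K\delta_k,\qquad \delta_k=\max_x\|\pi_k(\cdot|x)-\pi_{k-1}(\cdot|x)\|_1 .$$

We write $P_K$ for an upper bound on this sum.

Zhao, Li and Zhou (2022) bounded dynamic regret by the policy path length for loop-free MDPs and for uniformly mixing MDPs. For general SSP they obtained a bound only in the path length $\bar P_K$ of the occupancy measures. Their Theorem 10 shows that $\bar P_K/P_K$ is unbounded even when expected hitting times are bounded: a slight change of policy can send a little probability into a very long excursion. This leaves open what it costs to compete with slowly changing policies in SSP. They also list bandit feedback and unknown transitions as open directions.

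We address these three questions. The answer is governed by the distribution of the episode length $I$ under the compared policies. Suppose that $\Pr^{\pi_k}[I\ge h]\le p(h)$ for all $k$ and $h$. The minimax rates are

$$R_{\rm full}(p,P_K)=\sup_{h\ge1}\ p(h)\min\Big\{DK,\ \sqrt{DKh(1+hP_K)}\Big\},\tag{1}$$

$$R_{\rm band}(p,P_K)=\sup_{h\ge1}\ \min\Big\{p(h)DK,\ \sqrt{n\,p(h)DKh(1+hP_K)}\Big\}.\tag{2}$$

A bound $H$ on the expected hitting time gives $p(h)=\min\{1,H/h\}$. Table 1 lists the results for this case.

**Table 1.** Results for expected hitting times at most $H$, with $H\ge D$. The minimax rates are capped at $DK$, and $B_K$ is the total loss of the compared policies.

| Setting | This paper | Previous work |
|---|---|---|
| Full information | $\tilde\Theta(\sqrt{DHK}+H\sqrt{DKP_K})$ (Theorems 1, 2) | $\tilde O(\sqrt{B_K(H+\bar P_K)}+H+\bar P_K)$ (Zhao et al., 2022) |
| Bandit feedback | $\tilde\Theta(\sqrt{nDHK}+(DHK)^{2/3}(nP_K)^{1/3})$ (Theorems 3, 5) | static regret (Chen et al., 2021a) |
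| Unknown transitions | the same upper bounds plus $\tilde O(D\sqrt{n\lvert X\rvert HK}+D^2n\lvert X\rvert)$ (Theorem 6) | static regret (Chen and Luo, 2021) |

So the gap between $\bar P_K$ and $P_K$ does not prevent a square-root rate under full information, but it does under bandit feedback.

**Technical contributions.** Our algorithms run one mirror descent over nonnegative vectors, with the flow constraints replaced by a penalty. Three further ideas give the optimal rates.

- Under full information, the algorithm competes with every way of splitting the compared occupancy measures into parts, each with its own step size. We split by the time within an episode. Late parts move quickly, but an optimal stopping argument lets us assume that they carry little loss.
- Under bandit feedback, repeated visits to a pair inflate the variance of the loss estimates. We pay for this variance by blocking each pair with a small probability. The cost depends on the diameter and not on the episode length.
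- For light tails, we draw the bandit step size once from a heavy-tailed distribution. The analysis couples this draw with the randomization of the compared policies, so that their rare actions occur in runs with a large step size.

**Notations.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $n,D,K$. For a sequence $u=(u_1,\dots,u_K)$ of vectors or scalars, let $V(u)=\|u_1\|_1+\sum_{k\ge2}\|u_k-u_{k-1}\|_1$. We write $\mathcal D_\psi$ for the Bregman divergence of $\psi$.

**Organization.** Section 2 discusses related work. Sections 3, 4 and 5 treat full information, bandit feedback and unknown transitions, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Online Adversarial MDPs

**Loop-free MDPs.** Zimin and Neu (2013) obtained optimal static regret by mirror descent over occupancy measures. With unknown transitions and bandit feedback, the optimal dependence on the number of states was reached recently (Kulkarni et al., 2026; Levy et al., 2026). Fei et al. (2020), Zhong et al. (2021), Zhao et al. (2022) and Li et al. (2024) study dynamic regret. These bounds depend polynomially on a fixed horizon.

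**Episodic SSP.** Rosenberg and Mansour (2021) introduced adversarial SSP. Chen et al. (2021a) found the static minimax rates $\tilde\Theta(\sqrt{DHK})$ and $\tilde\Theta(\sqrt{nDHK})$ for the two kinds of feedback. Chen and Luo (2021) treat unknown transitions, and Johnson et al. (2025) treat sparse losses. The device of switching to a fast policy comes from this line of work. The leaves of our hard instance are those of Chen et al. (2021a), and their analysis follows Auer et al. (2002).

**Discussion.** Chen and Luo (2022) obtain $K^{2/3}$ rates for non-stationary stochastic SSP. Their bounds are in terms of the variation of costs and transitions. Here the losses are arbitrary and only the compared policies are restricted. With a fixed horizon, that restriction allows a square-root rate, so our exponent $2/3$ comes from the unbounded episode length.

### 2.2 Non-stationary Online Learning

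Path-length bounds go back to Herbster and Warmuth (2001) and Zinkevich (2003), and Zhang et al. (2018) obtained the optimal rate for convex losses. We use composite mirror descent (Duchi et al., 2010), the Prod loss (Cesa-Bianchi et al., 2007), and a weighted entropy (Bubeck et al., 2019; Chen et al., 2021b). Copying experts across learning rates appears in Koolen and van Erven (2015).

Our blocking rule is related to the freezing of rarely played arms (Allenberg et al., 2006; Lykouris et al., 2018). Coupling by exponential clocks is a standard rounding tool (Buchbinder et al., 2013). Optimism by discarding probability mass, which we use in Section 5, also appears in Levy et al. (2026).

## 3 Full-information Feedback

### 3.1 Problem Setup

An SSP has a finite state set $X$, an initial state $x_0$, a goal $g\notin X$, an action set $A$ and a transition kernel $P$. Let $Z=X\times A$ and $n=|Z|$, and assume $n,K\ge2$. The kernel is known until Section 5.

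The losses $\ell_k\in[0,1]^Z$ are fixed in advance. In episode $k$ the learner starts at $x_0$ and must reach $g$ with probability one. It then observes $\ell_k$.

**Fast policy.** The fast policy minimizes the expected time to reach $g$. The integer $D\ge1$ bounds this time from every state, so it is an upper bound on the diameter.

**Compared policies.** The policies $\pi_1,\dots,\pi_K$ are stationary, proper, and possibly randomized. They may depend on all the losses, and their path length is at most $P_K$. They have *tail* $p$, for a non-increasing $p:\mathbb N\to[0,1]$, if $\Pr^{\pi_k}[I\ge h]\le p(h)$ for all $k,h$. They have *mean at most* $H$ if $\mathbb E^{\pi_k}[I]\le H$ for all $k$.

### 3.2 Reduction to Penalized Linear Optimization

For $q\in\mathbb R_{\ge0}^Z$, define

$$q(x)=\sum_aq(x,a),\qquad \mathrm{in}_q(x)=\mathbb 1\{x=x_0\}+\sum_zP(x|z)q(z),\qquad f(q)=D\sum_{x\in X}\big(\mathrm{in}_q(x)-q(x)\big)_+ .$$

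The penalty $f$ is convex and vanishes on occupancy measures.

Any positive vector $q$ can be executed by the following rule, which we call $\mathrm{Run}(q)$. In state $x$, take action $a$ with probability $q(x,a)/\max\{q(x),\mathrm{in}_q(x)\}$. With the remaining probability, *give up* and follow the fast policy to the goal. The steps before giving up form the *main phase*.

**Lemma 1.** *Under $\mathrm{Run}(q)$, the expected number of uses of $z$ in the main phase is at most $q(z)$. The probability of giving up is at most $f(q)/D$.*

Define

$$\mathrm{Cost}=\mathbb E\big[\text{total loss in main phases}+D\cdot(\text{number of give-ups})\big].$$

This bounds the learner's expected loss from above.

Both of our algorithms use the same update. There is a set $\mathcal C$ of coordinates, and each $c\in\mathcal C$ has a step size $\eta_c$ and is attached to one pair in $Z$. For $w\in\mathbb R^{\mathcal C}_{\ge0}$, let $q^w(z)$ be the sum of the coordinates attached to $z$, and let $F(w)=f(q^w)$. Set

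$$\alpha=(nDK)^{-3},\qquad \Lambda=\ln(3DK/\alpha),\qquad \psi(w)=\sum_c\eta_c^{-1}w(c)\ln w(c).$$

Starting from $w_1=\alpha\mathbf 1$ and given a loss vector $\hat\ell_k$, the update is the convex program

$$w_{k+1}=\operatorname*{argmin}_{w\in[\alpha,3DK]^{\mathcal C}}\ \langle w,\hat\ell_k\rangle+F(w)+\mathcal D_\psi(w,w_k).\tag{3}$$

We write $q_k=q^{w_k}$.

### 3.3 Minimax Dynamic Regret

**Algorithm 1.** For each $z\in Z$ and $1\le i\le\lceil\log_2K\rceil$, attach to $z$ a coordinate $(z,i)$ with step size $\eta_i=2^{-i}$. In episode $k$:

1. Execute $\mathrm{Run}(q_k)$ and observe $\ell_k$.
2. Set $\hat\ell_k(z,i)=-\eta_i^{-1}\ln(1-\eta_i\ell_k(z))$ and update by (3).

The algorithm tunes a separate step size for each part of any decomposition of the comparator.

**Lemma 2.** *Let $u_k=\sum_ju_k^j\in[0,2DK]^Z$ be a finite sum of nonnegative vectors. Put $V_j=V(u^j)$ and $L_j=\sum_k\langle u^j_k,\ell_k\rangle$. Algorithm 1 satisfies*

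$$\mathrm{Cost}\le\sum_k\big(\langle u_k,\ell_k\rangle+f(u_k)\big)+\sum_j\Big(3\sqrt{\Lambda V_jL_j}+2\Lambda V_j\Big)+O(D).$$

We apply this with $u^j_k$ counting the steps of $\pi_k$ between $2^j$ and $2^{j+1}$. When the mean is at most $H$, the path length of this part is roughly $2^jHP_K$ at most. Its loss can be assumed to be at most $DHK/2^j$, since otherwise giving up at step $2^j$ would be cheaper. The factors $2^j$ cancel.

**Theorem 1.** *Simultaneously for all $p$ and $P_K$, and all compared policies with tail $p$, Algorithm 1 ensures*

$$\text{D-Regret}_K\le\tilde O\big(R_{\rm full}(p,P_K)+D\big).$$

*For compared policies with mean at most $H$, the bound is $\tilde O\big(\min\{DK,\sqrt{DHK(1+HP_K)}\}+D\big)$.*

**Remark 1.** The algorithm needs none of $p$, $H$ and $P_K$. With $P_K=0$, Markov's inequality gives static regret $\tilde O(\mathbb E[\sqrt I]\sqrt{DK}+D)$. The leading term can be much smaller than the $\sqrt{\mathbb E[I]DK}$ of Chen et al. (2021a). Lemma 2 with a single part recovers Theorem 4 of Zhao et al. (2022), up to an additive $O(D)$.

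The bound is optimal for each tail.

**Theorem 2.** *Let $n\ge16$, $D\ge\log_2n$ and $P_K\ge0$. In each case below, there is an SSP with four actions, at most $n$ pairs and diameter at most $D$ on which every learner suffers the stated regret for some losses and compared policies.*

*(a) If $p(D)=1$ and $p\ge1/K$, the regret against policies with tail $p$ is $\tilde\Omega(R_{\rm full}(p,P_K))$.*

*(b) If $H\ge D$, the regret against policies with mean at most $H$ is $\tilde\Omega(\min\{DK,\sqrt{DHK(1+HP_K)}\})$.*

The condition $p(D)=1$ is the analogue of $H\ge D$. Under it, both (1) and (2) are at least $D$, and replacing $p$ by $\max\{p,1/K\}$ changes neither.

## 4 Bandit Feedback

### 4.1 Problem Setup

The protocol is that of Section 3.1, except that at the end of episode $k$ the learner sees $\ell_k(z)$ only for the pairs it used.

### 4.2 Minimax Dynamic Regret

The usual analysis of importance weighting pays, for each pair, the expected number of visits that follow a first visit. This can be as large as the episode length, which would spoil the exponent of $K$. Random blocking replaces this factor by $D$.

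**Algorithm 2.** Use one coordinate per pair, with step size $\eta\ge1/(nDK)$. In episode $k$:

1. For each $z$, compute the probability $\rho_k(z)$ that the main phase of $\mathrm{Run}(q_k)$ uses $z$. This requires solving a linear system.
2. Block each $z$ independently with probability $\min\{1,\eta/\rho_k(z)\}$.
3. Execute $\mathrm{Run}(q_k)$, but give up instead of using a blocked pair.
4. Set $\hat\ell_k(z)=\ell_k(z)/(\rho_k(z)-\eta)$ if $z$ was used in the main phase, and $\hat\ell_k(z)=0$ otherwise. Update by (3).

A pair with $\rho_k(z)\le\eta$ is always blocked, so the estimate is well defined.

**Lemma 3.** *For any $u_1,\dots,u_K\in[0,2DK]^Z$, Algorithm 2 satisfies*

$$\mathrm{Cost}\le\sum_k\big(\langle u_k,\ell_k\rangle+f(u_k)\big)+\frac{\Lambda V(u)}\eta+\min\{1,\eta n\}DK+O(D).$$

**Theorem 3.** *Set $R=\min\{DK,\ \sqrt{nDHK}+(DHK)^{2/3}(nP_K)^{1/3}\}$ and $\eta=R/(nDK)$. Against compared policies with mean at most $H$, Algorithm 2 ensures $\text{D-Regret}_K\le\tilde O(R+D)$.*

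**Remark 2.** Applying Lemma 3 to the occupancy measures themselves and tuning $\eta$ gives $\tilde O(\sqrt{nDK(H+\bar P_K)}+D)$. Bandit feedback thus retains a square-root rate in $\bar P_K$. Theorem 5 shows that it does not in $P_K$.

### 4.3 General Hitting-time Distributions

For lighter tails, the main difficulty is a rare action that starts a long excursion. Changing its probability costs little path length but moves the occupancy measure a lot. We handle this by drawing the step size at random before the first episode.

Let $\xi_{t,a}$, for $t\le2DK$ and $a\in A$, be independent standard exponential variables. Set

$$\eta=\eta_0\,\Xi,\qquad \Xi=1+\frac1{|A|}\sum_{t\le2DK}\sum_{a\in A}\frac1{t\,\xi_{t,a}}.\tag{4}$$

The analysis uses the same variables to derandomize the compared policies. Let $\pi^\xi_k$ play $\operatorname{argmin}_a\xi_{t,a}/\pi_k(a|x)$ in state $x$ at step $t$. Averaged over $\xi$, its trajectory has the law of $\pi_k$. Let $u^\xi_{k,h}(z)$ be the probability, given $\xi$, that it uses $z$ at step $h$.

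**Lemma 4.** *For compared policies with tail $p$ and every $h\le2DK$,*

$$\mathbb E\big[\|u^\xi_{k,h}-u^\xi_{k-1,h}\|_1/\Xi\big]\le12|A|\,h\,p(h)\,\delta_k.$$

**Theorem 4.** *Set $R=R_{\rm band}(p,|A|P_K)$ and $\eta_0=R/(nDK)$, and draw $\eta$ by (4). Against compared policies with tail $p$, Algorithm 2 ensures*

$$\text{D-Regret}_K\le\tilde O(R+D)\le\tilde O\big(\sqrt{|A|}\,R_{\rm band}(p,P_K)+D\big).$$

**Theorem 5.** *Under bandit feedback, Theorem 2 holds with the lower bound $\tilde\Omega(R_{\rm band}(p,P_K))$ in case (a), and with*

$$\tilde\Omega\big(\min\{DK,\ \sqrt{nDHK}+(DHK)^{2/3}(nP_K)^{1/3}\}\big)$$

*in case (b).*

**Remark 3.** Take $p(h)=\max\{1/K,\min\{1,(H/h)^a\}\}$ with $H\ge D$ and a fixed $a>0$. Up to constants and the cap $DK$, the rates (1) and (2) become

$$R_{\rm full}\asymp DK\Big[\Big(\frac H{DK}\Big)^{\min\{a,\frac12\}}+\Big(\frac{H^2P_K}{DK}\Big)^{\min\{\frac a2,\frac12\}}\Big],$$

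$$R_{\rm band}\asymp DK\Big[\Big(\frac{nH}{DK}\Big)^{\min\{\frac a{1+a},\frac12\}}+\Big(\frac{nH^2P_K}{DK}\Big)^{\min\{\frac a{2+a},\frac12\}}\Big].$$

Static regret of order $\sqrt K$ is attainable exactly when $a\ge1/2$ under full information and when $a\ge1$ under bandit feedback. For $\sqrt{KP_K}$, the thresholds are $a\ge1$ and $a\ge2$.

## 5 Unknown Transitions

Now the kernel and the fast policy are unknown. The learner is given $D$ and a bound $H\ge D$ on the mean.

The learner keeps confidence intervals $\underline P(x'|z)\le P(x'|z)\le\overline P(x'|z)$ for $x'\in X$, and plans with the substochastic kernel $\underline P$. After a real transition from $z$ to $x'\in X$, it continues its plan with probability $\underline P(x'|z)/\overline P(x'|z)$. Otherwise it heads for the goal. The executed path is then distributed as a prefix of the planned one, which is all that Lemmas 2 and 3 need. Appendix D gives the full procedure.

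**Theorem 6.** *Let $0<\zeta\le1/(2HK)$. With unknown transitions, the modified algorithms have the following guarantee against compared policies with mean at most $H$. Conditionally on an event of probability at least $1-\zeta$, the expected dynamic regret is at most a constant times the bound of Theorem 1 (full information) or Theorem 3 (bandit feedback), plus*

$$\tilde O\big(D\sqrt{n|X|HK}+D^2n|X|\big).$$

*Here $\tilde O$ also hides $\log(1/\zeta)$.*

The lower bounds hold already for known transitions, so the exponents of $K$ and $P_K$ remain optimal.

## 6 Conclusion

We determined the minimax dynamic regret of SSP in terms of the path length of the compared policies. It depends on the tail of their hitting times, and in different ways under full information and bandit feedback.

Several questions remain. The guarantees are in expectation against an oblivious adversary, and the bandit algorithm needs a tuned parameter. Theorem 4 leaves a gap of $\sqrt{|A|}$ for general tails, and we do not claim that the additive term in Theorem 6 is optimal. Finally, the lower bounds use the convention that losses are revealed at the end of the episode.

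## Appendix A. A Useful Lemma on Online Mirror Descent

We allow the penalty to vary with the episode, as needed in Appendix D.

**Lemma 5.** *Let $F_1,F_2,\dots$ be possibly random convex functions with $0\le F_k\le F$, and run (3) with $F_{k+1}$ in place of $F$. Suppose $|\mathcal C|\le nK$, $\eta_c\ge1/(nDK)$, $\hat\ell_k\ge0$ and $\mathbb E\hat\ell_k(c)\le2$. For any fixed $u_1,\dots,u_K\in[0,2DK]^{\mathcal C}$,*

$$\mathbb E\sum_k\Big[\sum_cw_k(c)\frac{1-e^{-\eta_c\hat\ell_k(c)}}{\eta_c}+F_k(w_k)\Big]\le\sum_k\big[\langle u_k,\mathbb E\hat\ell_k\rangle+F(u_k)\big]+\Lambda\sum_c\frac{V(u(c))}{\eta_c}+O(D).$$

*Proof.* The vector $u'_k=u_k+\alpha\mathbf 1$ is feasible in (3). The optimality condition gives

$$\langle w_{k+1},\hat\ell_k\rangle+\mathcal D_\psi(w_{k+1},w_k)+F_{k+1}(w_{k+1})\le\langle u'_k,\hat\ell_k\rangle+F(u'_k)+\mathcal D_\psi(u'_k,w_k)-\mathcal D_\psi(u'_k,w_{k+1}).$$

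The first two terms on the left are together at least their minimum over all positive vectors. That minimum is $\sum_cw_k(c)(1-e^{-\eta_c\hat\ell_k(c)})/\eta_c$.

Let $\phi_k(c)=\ln(3DK/w_k(c))\in[0,\Lambda]$. The difference of divergences on the right equals

$$\sum_c\eta_c^{-1}\big[u'_k(c)(\phi_k(c)-\phi_{k+1}(c))+w_k(c)-w_{k+1}(c)\big].$$

Sum over $k$. By summation by parts, the first term in the bracket totals at most $\Lambda V(u'(c))=\Lambda(V(u(c))+\alpha)$. The rest totals $\alpha-w_{K+1}(c)\le0$.

Next, $F(u'_k)\le F(u_k)+D\alpha|\mathcal C|$. So the shift by $\alpha$ costs at most $\alpha|\mathcal C|\big(K(2+D)+\Lambda nDK\big)=O(1)$ in expectation. Finally, add $F_1(w_1)\le2D$ and drop $F_{K+1}(w_{K+1})\ge0$. ∎

## Appendix B. Proofs for Section 3 (Full-information Feedback)

### B.1 Path Length of Truncated Occupancy Measures

Let $u_{k,h}(z)$ be the probability that $\pi_k$ uses $z$ at step $h\ge1$. Put $u_k^{<T}=\sum_{h<T}u_{k,h}$ and $S(h)=\sum_{t\le h}p(t)$.

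**Lemma 6.** *For compared policies with tail $p$,*

$$\|u_{k,h}\|_1\le p(h),\qquad\|u_{k,h}-u_{k-1,h}\|_1\le\delta_kS(h),\qquad f(u_k^{<T})=D\,{\Pr}^{\pi_k}[I\ge T].$$

*The last identity also holds for policies that depend on the step.*

*Proof.* The first claim is the definition of the tail.

Let $d_{k,h}$ be the subprobability law on $X$ of the state at step $h$. Then $u_{k,h}(x,a)=d_{k,h}(x)\pi_k(a|x)$, so

$$\|u_{k,h}-u_{k-1,h}\|_1\le\|d_{k,h}-d_{k-1,h}\|_1+\delta_kp(h).$$

The first term on the right is zero for $h=1$. For $h>1$ it is at most $\|u_{k,h-1}-u_{k-1,h-1}\|_1$, because the kernel contracts the $\ell_1$ norm. Induction gives the second claim.

For $q=u_k^{<T}$ we have $\mathrm{in}_q(x)=\sum_{h\le T}d_{k,h}(x)$ and $q(x)=\sum_{h<T}d_{k,h}(x)$. Their difference is $d_{k,T}(x)$, which gives the third claim. ∎

### B.2 Proof of Lemma 1

Let $\sigma(a|x)$ be the action probabilities of $\mathrm{Run}(q)$. Let $v_t(z)$ be the expected number of uses of $z$ in the first $t$ steps of the main phase, so $v_0=0$. If $v_t\le q$, then

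$$v_{t+1}(x,a)=\mathrm{in}_{v_t}(x)\sigma(a|x)\le\mathrm{in}_q(x)\sigma(a|x)\le q(x,a).$$

Hence $v=\lim_tv_t\le q$, and the main phase ends almost surely. The probability of giving up is

$$\sum_x\mathrm{in}_v(x)\Big(1-\sum_a\sigma(a|x)\Big)\le\sum_x\big(\mathrm{in}_q(x)-q(x)\big)_+.\qquad∎$$

### B.3 Proof of Lemma 2

By construction, $(1-e^{-\eta_i\hat\ell_k(z,i)})/\eta_i=\ell_k(z)$. So the left side of Lemma 5 is $\sum_k(\langle q_k,\ell_k\rangle+f(q_k))$, which is at least Cost by Lemma 1. Also $\hat\ell_k(z,i)\le(1+\eta_i)\ell_k(z)$, because $-\ln(1-y)\le y+y^2$ on $[0,1/2]$.

Place part $j$ on the coordinates with some step size $\eta(j)$ from the grid. Since $V$ is subadditive, Lemma 5 gives

$$\mathrm{Cost}\le\sum_k\big(\langle u_k,\ell_k\rangle+f(u_k)\big)+\sum_j\Big(\eta(j)L_j+\frac{\Lambda V_j}{\eta(j)}\Big)+O(D).$$

Discard parts with $V_j=0$. For the others, $L_j\le KV_j$, so $\eta^*_j=\sqrt{\Lambda V_j/L_j}\in[K^{-1/2},\infty]$. Take $\eta(j)$ to be the largest grid value not exceeding $\eta_j^*$. Then $1/\eta(j)\le2/\eta^*_j+2$, and the claim follows. ∎

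### B.4 Proof of Theorem 1

Write $R=R_{\rm full}(p,P_K)$. Let $u_k^j=\sum_{2^j\le h<2^{j+1}}u_{k,h}$ for $j\ge0$, with $V_j$ and $L_j$ as in Lemma 2. Let $\bar j$ be the smallest $j\ge0$ with $2^j(1+2^jP_K)\ge DK$. Then $2^{\bar j}\le2DK$ and $DKp(2^{\bar j})\le R$.

**Choice of the stopping step.** Let $j^*$ minimize

$$C_j=\sum_{i<j}L_i+DKp(2^j)\qquad\text{over }0\le j\le\bar j.$$

Apply Lemma 2 to $u_k=\sum_{j<j^*}u^j_k$. By Lemma 6,

$$\sum_k\big(\langle u_k,\ell_k\rangle+f(u_k)\big)\le C_{j^*}\le C_{\bar j}\le\sum_kJ_k^{\pi_k}+R.$$

For each $j<j^*$, the inequality $C_{j^*}\le C_j$ gives

$$L_j\le DKp(2^j).\tag{5}$$

**Upper bound for one part.** Fix $j<j^*$ and put $h=2^j$. Every $t\le h$ satisfies $t(1+tP_K)<DK$. By (1), it therefore satisfies $p(t)\sqrt{DKt(1+tP_K)}\le R$. Consequently,

$$p(h)\sqrt{DKh}\le R,\qquad hp(h)\sqrt{DKP_K}\le R,\qquad S(h)\sqrt{DKP_K}\le R\sum_{t\le h}\frac1t=O(\Lambda R).$$

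Lemma 6 and $S(2h)\le2S(h)$ give $V_j\le hp(h)+2hP_KS(h)$. Together with (5),

$$V_jL_j\le DKhp(h)^2+2DKP_K\,hp(h)\,S(h)=O(\Lambda R^2).$$

Since $h\le DK$ and $h^2P_K\le DK$, we also have

$$V_j\le p(h)\sqrt{DKh}+2S(h)\sqrt{DKP_K}=O(\Lambda R).$$

**Upper bound of the overall regret.** There are $O(\Lambda)$ parts, so Lemma 2 bounds the regret by $O(\Lambda^3R+D)$. For mean at most $H$, take $p(h)=\min\{1,H/h\}$ and use $hp(h)^2\le H$ and $hp(h)\le H$. ∎

### B.5 A Hard Instance

One construction serves both kinds of feedback.

**Lemma 7.** *Let $N=2^r\ge2$, let $m\ge d\ge1$ be integers, and let $\beta\in(0,1]$. Put $\kappa=1$ under full information and $\kappa=\beta/N$ under bandit feedback. There is an SSP with $2N$ states, four actions and diameter at most $d+1$ on which every learner suffers*

$$\text{D-Regret}_K\ge\frac\beta{112}\min\Big\{dK,\ \sqrt{dKm(1+mP_K)/\kappa}\Big\}$$

*for some losses and compared policies. Under each compared policy, $I=1$ with probability $1-\beta$. Otherwise $I-1$ is a sum of $r+1$ independent geometric variables on $\{1,2,\dots\}$ with mean $m$.*

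*Proof.* **The SSP.** From $x_0$, every action has loss zero. It leads with probability $\beta$ to the root of a complete binary tree with $N$ leaves, and otherwise to $g$.

At an internal node, the actions *wait*, *left* and *right* have loss zero. They respectively stay in place, move to the left child, and move to the right child. At leaf $i$, these three actions have a common loss $\ell_k(i)$. They lead to $g$ with probability $1/m$ and otherwise stay.

At every node of the tree, the action *exit* has loss one. It leads to $g$ with probability $1/d$ and otherwise stays. So the diameter is at most $d+1$.

**The compared policies.** The policy $\pi^{(i)}$ never exits. At an internal node it waits with probability $1-1/m$. Otherwise it moves toward leaf $i$, or left if $i$ is not below that node. Its hitting time has the stated law. At any state, two of these policies differ by at most $2/m$ in $\ell_1$.

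Use $M=\min\{K,1+\lfloor mP_K/2\rfloor\}$ blocks of $L=\lfloor K/M\rfloor$ episodes. In each block, draw a *good leaf* $i$ uniformly and independently, and compare with $\pi^{(i)}$. Leftover episodes have zero losses and keep the last policy. The path length is at most $2(M-1)/m\le P_K$.

**The losses.** Put $\nu=d/(2m)$ and $\varepsilon=\min\{1/2,(32\nu\kappa L)^{-1/2}\}$. Given the good leaves, the $\ell_k(i)$ are independent Bernoulli variables. Their mean is $(1-\varepsilon)\nu$ at the good leaf and $\nu$ elsewhere.

Consider an episode that enters the tree. The expected number of exit steps is $d$ times the probability of finishing by an exit. The expected number of other steps at leaf $i$ is $m$ times the probability of finishing by such a step. The learner does not see $\ell_k$ during the episode, and it must finish. Its expected loss is therefore at least

$$\frac d2-\frac{\varepsilon d}2\Pr[\text{it reaches the good leaf}].$$

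The compared policy has expected loss $(1-\varepsilon)d/2$.

**Finding the good leaf.** Fix an episode. Let $\Pr_i$ be the law of the earlier history when the current block has good leaf $i$. Let $\Pr_0$ be the law when all means in this block equal $\nu$. Each observation of leaf $i$ in the block contributes $\mathrm{kl}(\nu,(1-\varepsilon)\nu)\le4\varepsilon^2\nu$ to $\mathrm{KL}(\Pr_0\|\Pr_i)$.

Averaged over $i$, the expected number of these observations under $\Pr_0$ is at most $\kappa L$. For bandit feedback this holds because an episode sees at most one leaf, and only if it enters the tree. By Pinsker's and Jensen's inequalities, an episode that enters the tree reaches the good leaf with probability at most

$$1/N+\sqrt{2\varepsilon^2\nu\kappa L}\le3/4.$$

Since $ML\ge K/2$, the expected regret is at least $\beta dK\varepsilon/16$. If $M=K$, then $\varepsilon\ge1/4$. Otherwise $M\ge(1+mP_K)/3$, which gives

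$$\varepsilon\ge\tfrac17\min\big\{1,\sqrt{m(1+mP_K)/(dK\kappa)}\big\}.$$

Some realization of the losses and good leaves attains the expectation. ∎

### B.6 Proof of Theorem 2

Let $N=2^r$ be the largest power of two with $8N\le n$. Then $N>n/16$ and $r+2\le D$.

**(a)** Since $p(D)=1$, the terms of (1) and (2) with $h<D$ are at most the term with $h=D$. So fix $h\ge D$ whose term is at least half the supremum. Put $s=\lceil\ln((r+1)K)\rceil$ and $b=2(r+1)s$, and apply Lemma 7 with

$$\beta=p(h),\qquad m=\max\{1,\lfloor h/b\rfloor\},\qquad d=\min\{m,D-1\}.$$

We check that the compared policies have tail $p$. For $2\le t\le h$, we have $\Pr[I\ge t]\le\beta\le p(t)$. For $t>h$ it suffices to show $\Pr[I>h]\le1/K$. If $m=1$, then $I\le r+2\le h$. Otherwise $1+(r+1)ms\le h$, and each geometric variable exceeds $ms$ with probability at most $e^{-s}\le1/((r+1)K)$.

Finally, $m\ge h/(2b)$ and $d\ge D/(2b)$. So the bound of Lemma 7 is within a polylogarithmic factor of the term with index $h$.

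**(b)** For an integer $m\ge H$, take $d=D-1$ and $\beta=(H-1)/((r+1)m)$. Then $\mathbb E[I]=H$. The choice $m=\lceil H\rceil$ gives the claim. ∎

## Appendix C. Proofs for Section 4 (Bandit Feedback)

### C.1 Proof of Lemma 3

Condition on the history before episode $k$ and drop the index $k$. Draw a *reference run* of the main phase of $\mathrm{Run}(q)$, independently of the blocked set. The actual main phase can be realized as a prefix of this run.

Let $\rho'(z)$ be the probability that the actual main phase uses $z$. This requires that the reference run uses $z$ and that $z$ is not blocked. Hence $\rho'(z)\le(\rho(z)-\eta)_+$, and

$$\mathbb E\hat\ell(z)\le\ell(z).\tag{6}$$

Fix $z$ with $\rho(z)>0$. Let $r(z)$ be the expected number of uses of $z$ in the reference run, given that it is used. Lemma 1 gives $\rho(z)r(z)\le q(z)$. Whether the actual run uses $z$ is decided by the time of the first reference use. By the strong Markov property, the expected number $v(z)$ of actual uses satisfies

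$$v(z)\le\rho'(z)r(z)\le q(z)\rho'(z)/\rho(z).$$

When $z$ is used, the inequality $1-e^{-y}\ge y/(1+y)$ gives

$$\frac{1-e^{-\eta\hat\ell(z)}}\eta\ge\frac{\ell(z)}{\rho(z)-\eta+\eta\ell(z)}\ge\frac{\ell(z)}{\rho(z)}.$$

Combining the last two displays,

$$v(z)\ell(z)\le\mathbb E\Big[q(z)\frac{1-e^{-\eta\hat\ell(z)}}\eta\Big].\tag{7}$$

This also holds when $\rho(z)=0$, since then $v(z)=0$.

The learner gives up only if the reference run gives up or uses a blocked pair. The first event has probability at most $f(q)/D$. The second has probability at most $\min\{1,\eta n\}$, because each pair contributes at most $\eta$.

By (7), Cost is therefore at most the left side of Lemma 5 plus $\min\{1,\eta n\}DK$. Lemma 5 and (6) complete the proof. ∎

### C.2 Proof of Theorem 3

If $R=DK$, apply Lemma 3 with $u_k=0$, for which $f(u_k)=D$.

Otherwise $\sqrt{nDHK}\le R<DK$, so $H<DK$. Take $p(h)=\min\{1,H/h\}$ and $T=\lceil DHK/R\rceil$. Then $T\le2DHK/R\le2DK$. Apply Lemma 3 with $u_k=u_k^{<T}$. Lemma 6 gives

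$$\sum_kf(u_k)\le DHK/T\le R,\qquad V(u)\le S(T)(1+TP_K)\le H(1+\ln T)(1+TP_K).$$

We have $\eta nDK=R$, and

$$\frac{\Lambda V(u)}\eta=\tilde O\Big(\frac{nDHK}R+\frac{n(DHK)^2P_K}{R^2}\Big)=\tilde O(R).\qquad∎$$

### C.3 Proof of Lemma 4

Write $\pi=\pi_k$, $\pi'=\pi_{k-1}$ and $\delta=\delta_k$. Along a trajectory $(x_t,a_t)$ of $\pi^\xi$, let $B_t$ be the event that $\pi'^\xi$ would choose a different action in state $x_t$ at step $t$. Given $\xi$, a trajectory prefix with no such disagreement has the same probability under both policies. Therefore

$$\sum_z\big(u^\xi_{k,h}(z)-u^\xi_{k-1,h}(z)\big)_+\le\mathbb E\Big[\mathbb 1\{I\ge h\}\sum_{t\le h}\mathbb 1_{B_t}\ \Big|\ \xi\Big].\tag{8}$$

**The clocks given the trajectory.** Now condition on $I\ge h$ and on $(x_t,a_t)_{t\le h}$, leaving $\xi$ random. The likelihood factorizes over $t$, so the vectors $\xi_{t,\cdot}$ remain independent.

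Put $\theta_t=\pi(a_t|x_t)$ and $Y_t=\xi_{t,a_t}/\theta_t$. The minimum of independent exponential clocks is independent of which clock attains it, so $Y_t$ is standard exponential. Given $Y_t$, the excesses $\xi_{t,b}-\pi(b|x_t)Y_t$ for $b\ne a_t$ are independent standard exponentials.

**The chance of disagreement.** Let $\theta'_t=\pi'(a_t|x_t)$, so $|\theta_t-\theta_t'|\le\delta/2$. Suppose first that $\theta'_t\ge\theta_t/2$. The event $B_t$ requires $\xi_{t,b}<\pi'(b|x_t)\theta_tY_t/\theta'_t$ for some $b\ne a_t$. A union bound gives

$$\Pr[B_t\mid Y_t]\le Y_t\sum_b\Big(\pi'(b|x_t)\frac{\theta_t}{\theta'_t}-\pi(b|x_t)\Big)_+\le Y_t\Big(\Big|\frac{\theta_t}{\theta'_t}-1\Big|+\frac\delta2\Big)\le\frac{2\delta Y_t}{\theta_t}.$$

If instead $\theta'_t<\theta_t/2$, then $\delta/\theta_t>1$. In both cases $\Pr[B_t\mid Y_t]\le2\delta(1+Y_t)/\theta_t$. Using $\mathbb EY_t=1$ and $\mathbb EY_t^2=2$,

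$$\mathbb E[\mathbb 1_{B_t}Y_s]\le6\delta/\theta_t\qquad\text{for all }s,t\le h.\tag{9}$$

**The weight.** Let $W=\sum_{s\le h}1/\theta_s$. By (4) and the Cauchy–Schwarz inequality,

$$\frac1\Xi\le\frac{|A|h}{\sum_{s\le h}1/(\theta_sY_s)}\le\frac{|A|h}{W^2}\sum_{s\le h}\frac{Y_s}{\theta_s}.$$

By (9), the conditional expectation of $\Xi^{-1}\sum_{t\le h}\mathbb 1_{B_t}$ is at most $6|A|h\delta$.

Divide (8) by $\Xi$, take expectations, and use $\Pr[I\ge h]\le p(h)$. This bounds the positive part by $6|A|hp(h)\delta$. Exchanging $\pi$ and $\pi'$ bounds the negative part. ∎

### C.4 Proof of Theorem 4

The term $h=1$ in (2) shows $R\ge1$, and clearly $R\le DK$. So $\eta\ge\eta_0\ge1/(nDK)$.

If $p(h)DK>R$, the minimum in (2) is attained by its second argument. Hence

$$p(h)(1+|A|hP_K)\le\frac{R^2}{nDKh}.\tag{10}$$

In particular, such an $h$ is at most $R\le DK$. Let $T$ be the smallest $h$ with $p(h)DK\le R$. Then $T\le2DK$, and (10) holds for all $h<T$.

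Condition on $\xi$ and apply Lemma 3 to $u_k=\sum_{h<T}u^\xi_{k,h}$. Then average each term over $\xi$.

**Comparator term.** We have $\mathbb Eu^\xi_{k,h}=u_{k,h}$, and $\mathbb Ef(u_k)\le Dp(T)$ by Lemma 6. This term is at most $\sum_kJ_k^{\pi_k}+R$.

**Path-length term.** By $\Xi\ge1$, Lemma 4 and (10),

$$\mathbb E\frac{\Lambda V(u)}\eta\le\frac\Lambda{\eta_0}\sum_{h<T}p(h)(1+12|A|hP_K)=O(\Lambda^2R).$$

**Blocking term.** For a standard exponential $Y$ and $c>0$,

$$\mathbb E\min\{1,c/Y\}\le c+c\int_c^\infty\frac{e^{-y}}y\,dy\le c\big(2+(\ln(1/c))_+\big).$$

Apply this with $c=n\eta_0/(|A|t)$ to each term of (4). Since $\min\{1,\cdot\}$ is subadditive, $\mathbb E\min\{1,n\eta\}=O(\Lambda^2n\eta_0)$. This term is therefore $O(\Lambda^2R)$.

The regret is $O(\Lambda^2R+D)$. The inequality $R\le\sqrt{|A|}\,R_{\rm band}(p,P_K)$ follows from (2). ∎

### C.5 Proof of Theorem 5

With $\kappa=\beta/N$, Lemma 7 gives the lower bound

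$$\Omega\big(\min\{\beta dK,\ \sqrt{n\beta dKm(1+mP_K)}\}\big).$$

Case (a) follows with the parameters of Appendix B.6(a), choosing $h$ for the supremum in (2).

In case (b), the parameters of Appendix B.6(b) give, for every integer $m\ge H$,

$$\tilde\Omega\big(\min\{DHK/m,\ \sqrt{nDHK(1+mP_K)}\}\big).$$

Taking $m=\lceil H\rceil$ gives $\tilde\Omega(\min\{DK,\sqrt{nDHK(1+HP_K)}\})$, which covers the first term of the claim.

For $P_K>0$, let $m^*=(DHK/(nP_K))^{1/3}$. If $m^*\ge H$, then $m=\lceil m^*\rceil$ gives $\tilde\Omega((DHK)^{2/3}(nP_K)^{1/3})$. If $m^*<H$, then $nH^2P_K>DK$, and the first choice of $m$ already gives $\tilde\Omega(DK)$. ∎

## Appendix D. Proofs for Section 5 (Unknown Transitions)

### D.1 The Modified Algorithms

Set $\lambda=\min\{1/2,\ D\sqrt{n|X|/(HK)}\}$. Let $\Lambda'$ be a sufficiently large constant multiple of $\ln(nDK/\zeta)$. Let $N_0$ be the smallest power of two that is at least $25D^2|X|\Lambda'/\lambda^2$.

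**Intervals.** Let $N(z)$ be the largest power of two that exceeds neither $N_0$ nor the number of past visits to $z$. Let $\hat P(\cdot|z)$ be the empirical law of the first $N(z)$ transitions from $z$. With $s=\sqrt{\Lambda'/N(z)}$, set

$$\underline P=\big(\sqrt{\hat P}-s\big)_+^2,\qquad\overline P=\big(\sqrt{\hat P}+s\big)^2.$$

For an unvisited pair, put $N(z)=0$, $\underline P=0$ and $\overline P=1$.

**Segments.** An episode consists of a main phase followed by zero or more *recovery segments*. The intervals are fixed within each of these.

- The main phase runs Algorithm 1 or 2 with the current $\underline P$ in place of $P$. This applies to $\mathrm{Run}$, to $\rho_k$, and to the penalty used in computing $w_k$. The algorithm is fed the losses $\ell'_k=(\ell_k+2\lambda)/(1+2\lambda)$.
- A recovery segment follows a policy that minimizes the expected number of steps under $\underline P$, where missing mass counts as termination.

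After each transition from $z$ to $x'\in X$, the current phase or segment is *interrupted* with probability $1-\underline P(x'|z)/\overline P(x'|z)$. It is also interrupted if $N(z)$ has just changed. Every give-up or interruption starts a new recovery segment.

### D.2 Proof of Theorem 6

**Validity of the intervals.** By the Chernoff bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, each interval fails with probability at most $2e^{-\Lambda'}$. There are at most $n|X|(1+\log_2N_0)$ intervals. So the event $G$ that all of them are valid has probability at least $1-\zeta$.

We analyze an auxiliary process in which any invalid interval is replaced by $[P,P]$. Its intervals are always valid, and it coincides with the algorithm on $G$.

**Main phases.** The probability of moving from $z$ to $x'$ and continuing is at most $P\underline P/\overline P\le\underline P$. So the main phase can be realized as a prefix of a reference run under $\underline P$. To do so, stop that run after each transition with probability $1-P/\overline P$, and also when $N(z)$ changes.

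Lemma 1 holds for substochastic kernels. The penalties $F_k$ built from $\underline P$ satisfy $0\le F_k\le F$, as Lemma 5 requires. The proof of Lemma 3 uses only the prefix property. Hence Lemmas 2 and 3 still bound Cost, with interruptions not counted as give-ups.

Let $\tau_1$ be the total number of main-phase steps, $Q\le K$ the number of give-ups, and $\mathcal R$ the bound of Theorem 1 or 3. The proofs of those theorems bound Cost. Apply them to the losses $\ell'_k$ and multiply by $1+2\lambda\le2$ to obtain

$$\mathbb E[\text{main-phase loss}+2\lambda\tau_1+DQ]\le\sum_kJ_k^{\pi_k}+2\lambda HK+2\mathcal R.\tag{11}$$

**Interruptions.** A step from $z$ causes a random interruption with probability at most

$$\min\Big\{1,\sum_{x'}(\overline P-\underline P)(x'|z)\Big\}\le\min\big\{1,\ 4s\sqrt{|X|}+s^2|X|\big\}\le5\sqrt{|X|\Lambda'/N(z)}.$$

When $N(z)=N_0$, this is at most $\lambda/D$. There is one visit with $N(z)=0$, and there are at most $2^i$ visits with $N(z)=2^i<N_0$. These visits and the changes of $N(z)$ contribute $O(n\sqrt{|X|\Lambda'N_0})$ interruptions in expectation.

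Let $U$ be the number of interruptions and $\tau_2$ the number of recovery steps. Then

$$D\,\mathbb EU\le\lambda\,\mathbb E[\tau_1+\tau_2]+C,\qquad C=O(D^2n|X|\Lambda'/\lambda).$$

**Recovery segments.** Since $\underline P\le P$, the fast policy takes at most $D$ expected steps under $\underline P$. The recovery policy takes no more, and the actual segment is a prefix of its run. Thus

$$\mathbb E\tau_2\le D\,\mathbb E[Q+U]\le D\,\mathbb EQ+\lambda\,\mathbb E[\tau_1+\tau_2]+C.$$

These inequalities also hold for the process stopped after any fixed number of steps, where all terms are finite. Rearrange there and pass to the limit. Using $1/(1-\lambda)\le1+2\lambda\le2$,

$$\mathbb E\tau_2\le D\,\mathbb EQ+2\lambda DK+2\lambda\,\mathbb E\tau_1+2C.$$

**Upper bound of the overall regret.** The total loss is at most the main-phase loss plus $\tau_2$. By (11) and $D\le H$, its expectation in the auxiliary process is at most

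$$\sum_kJ_k^{\pi_k}+2\mathcal R+4\lambda HK+2C.$$

By the choice of $\lambda$, the last two terms are $\tilde O(D\sqrt{n|X|HK}+D^2n|X|)$.

Losses are nonnegative, so conditioning on $G$ multiplies this bound by at most $1/(1-\zeta)$. Since $\sum_kJ_k^{\pi_k}\le HK$ and $\zeta\le1/(2HK)$, this adds at most one to the first term and at most doubles the others. ∎
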